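# Infinite Divisibility of the Skew-Normal-Tukey-$h$ Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** A skew-normal distribution with nonzero skewness is not infinitely divisible. We ask how much tail-thickness the Tukey-$h$ transformation must add to make it so. The answer depends on the gap between the left and right tail indices. The univariate skew-normal-Tukey-$h$ distribution is infinitely divisible whenever this gap is at most $1$. This covers Tukey's $h$ distribution for every $h$, and every skewness when $h\ge1$. As the tail indices grow, the property has a sharp threshold at a gap of about $60.15$, a constant determined by a complex zero of the normal distribution function. A multivariate member is infinitely divisible exactly when its marginals are and each heavy-tailed component is independent of the rest.

## 1 Introduction

A distribution can describe the increments of a Lévy process exactly when it is infinitely divisible (ID). Two common modifications of the normal distribution affect this property differently:

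1. **Perturbation of symmetry** destroys it. The skew-normal distribution is not ID (Domínguez-Molina and Rocha-Arteaga, 2007; Kozubowski and Nolan, 2008), and neither are several related families (Murillo-Salas and Rubio, 2011).
2. **Transformation** can preserve it. Thorin (1977) proved this for the lognormal distribution. Recently, Kloster (2026) proved it for Johnson's $S_U$ distribution with arbitrary parameters.

The skew-normal-Tukey-$h$ ($\mathcal{SNTH}$) distribution of Mondal and Genton (2023) applies both modifications. Its parameter $h$ is meant to replace the degrees of freedom of the $t$ and skew-$t$ families, and Student's $t$ distribution is ID (Grosswald, 1976). It is therefore natural to ask whether the transformation restores the property that the perturbation removed.

In this article, we show that it does when $h$ is large enough relative to the skewness $\eta$. The two tails of the univariate distribution have indices $n$ and $n+\kappa^2=1/h$, where

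$$n=\frac1{h(1+\eta^2)},\qquad \kappa=\eta\sqrt n. \tag{1}$$

We prove infinite divisibility whenever $\kappa^2\le1$ (Proposition 5). For large $n$, we find a sharp threshold at $\kappa^2=\kappa_*^2\approx60.15$ (Proposition 7). We also reduce the multivariate question completely to the univariate one (Proposition 8).

We know of no earlier treatment, even for $\eta=0$. Kloster's examples lie in Thorin's class for all parameter values and are reached through a closure property. Here the answer changes inside the family, so we analyze the Lévy density directly. Our symmetric case rests on Bondesson (2015) and adapts an argument of Bosch and Simon (2015, Theorem 4). We also use the gamma-process representation of James et al. (2008), simultaneously for all exponential tilts as in Wang and Yin (2026). Related properties of the Lambert $W$ function appear in Pakes (2011) and Kalugin et al. (2012).

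Section 2 fixes the notation, and Section 3 studies the characteristic function. Sections 4 and 5 treat the univariate and multivariate distributions. Section 6 says what remains open. Two technical proofs are in the supplementary material.

## 2 The $\mathcal{SNTH}$ Distribution and Gamma Convolutions

Throughout, $\mathbb H$ is the open upper half-plane, and $c,C$ are positive constants that may change between occurrences.

### 2.1 Skew-Normal-Tukey-$h$ Distribution

Let $\boldsymbol Z=U\boldsymbol\eta+\boldsymbol W$, where $U$ is standard half-normal, $\boldsymbol W\sim\mathcal N_p(\boldsymbol 0,\bar{\boldsymbol\Psi})$ is independent of $U$, and $\bar{\boldsymbol\Psi}$ is a nonsingular correlation matrix. With $\tau_h(x)=xe^{hx^2/2}$ applied componentwise,

$$\boldsymbol Y=\boldsymbol\xi+\boldsymbol\omega\boldsymbol\tau_{\boldsymbol h}(\boldsymbol Z)\sim\mathcal{SNTH}_p(\boldsymbol\xi,\boldsymbol\omega,\bar{\boldsymbol\Psi},\boldsymbol\eta,\boldsymbol h).$$

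The location $\boldsymbol\xi$ and the diagonal scale $\boldsymbol\omega$ do not affect infinite divisibility, so we take them to be $\boldsymbol 0$ and $\mathbf I$. A nondegenerate ID law with tails $O(e^{-cx^2})$ is normal (Sato, 1999, Theorem 26.1). Hence a component with $h=0$ is ID if and only if $\eta=0$.

Now let $p=1$ and $h>0$, and write $\tau=\tau_1$. We work with $X=\sqrt h\,Y=\tau(\sqrt h\,Z)$. Its characteristic function is $J_{n,\kappa}(it)/I_n(0)$, where

$$J_{n,\kappa}(s)=\int_{\mathbb R}e^{s\tau(w)-nw^2/2}\,2\Phi(\kappa w)\,dw,\qquad I_n=J_{n,0}. \tag{2}$$

Since $2\Phi(\kappa w)=1+\sqrt{2/\pi}\int_0^\kappa we^{-u^2w^2/2}du$, we have

$$J_{n,\kappa}(s)=I_n(s)+\sqrt{2/\pi}\int_0^\kappa I'_{n+1+u^2}(s)\,du. \tag{3}$$

This expresses the skewed law through symmetric laws with other tail indices.

We also need $\Phi$ at complex arguments. For $\operatorname{Re}\zeta\ge0$, the function $e^{\zeta^2/2}\Phi(-\zeta)=\int_0^\infty e^{-\zeta u}\phi(u)du$ has modulus at most $1/2$. Its real part is positive on the imaginary axis, and hence on the whole half-plane. Therefore

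$$|\Phi(\zeta)|\le\tfrac32\ \text{ if }\operatorname{Re}\zeta^2\ge0,\qquad \tfrac\pi4<|\arg\zeta|<\tfrac\pi2\ \text{ if }\Phi(\zeta)=0. \tag{4}$$

### 2.2 Generalized Gamma Convolutions

A *Stieltjes function* has the form $r(\lambda)=a+\int_{[0,\infty)}T(du)/(u+\lambda)$, with $a\ge0$ and $T\ge0$. Pointwise limits and mixtures of such functions are Stieltjes when finite. If $r\ne0$, then $1/\{\lambda r(\lambda)\}$ is also Stieltjes (Schilling et al., 2012, Chapters 2 and 7). For $r\neq0$, $s\in\mathbb H$ and $\lambda=-s^2/4$, the representation gives

$$\operatorname{Im}\{s\,r(\lambda)\}>0,\qquad |r(\lambda)|\le\frac{r(0+)}{\sin(\arg s)},\qquad \operatorname{Im}r(\lambda)\ge0\ \text{ if }\operatorname{Re}s>0. \tag{5}$$

Let $\mathcal G$ be the class of nonzero measures on $[0,\infty)$ whose Laplace transform $L$ is finite on $(0,\infty)$, with $-L'/L$ Stieltjes. The corresponding $a$ and $T$ are the drift and the Thorin measure. The probability measures in $\mathcal G$ are the generalized gamma convolutions (GGCs); see Bondesson (1992). The class is closed under scaling, convolution, multiplication by $e^{-\varepsilon v}$, and pointwise convergence of Laplace transforms.

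Bondesson (2015, Theorems 1 and 3) proved that *if $G_1,G_2$ are independent GGCs, then $G_1G_2$ and $e^{G_1}$ are GGCs*. Two further closure properties follow, provided the resulting Laplace transform is finite:

- *Multiplicative convolution.* Multiply both measures by $e^{-\varepsilon v}$, apply Bondesson's theorem, and let $\varepsilon\downarrow0$.
- *Multiplication by $v^{-d}$, $d>0$.* The new transform is $\lambda^dL_1(\lambda)/\Gamma(d)$, where $L_1(\lambda)=\int_1^\infty(t-1)^{d-1}L(\lambda t)dt$. By the previous item, $-L_1'/L_1$ is Stieltjes. Since $\lambda^dL_1$ decreases, the corresponding $T$ has mass at least $d$ at zero. Thus $-L_1'/L_1-d/\lambda$ is Stieltjes.

## 3 Properties of the $\mathcal{SNTH}$ Characteristic Function

### 3.1 Analytic Continuation

The inverse of $x=\tau(w)$ is $w=x\exp\{-W_0(x^2)/2\}$, where $W_0$ is the principal Lambert function (Goerg, 2015). It is analytic off the slits $\pm i[e^{-1/2},\infty)$, and $w^2=W_0(x^2)$. Put

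$$w_*=(\sqrt2-1)^{1/2},\qquad x_*=\tau(w_*).$$

Let $\mathcal C$ be the path in the $w$-plane whose image runs vertically from $-x_*+i\infty$ to $-x_*$, along the real axis to $x_*$, and vertically to $x_*+i\infty$. We call its two unbounded pieces the *rays*. The following inequality is proved in Section S1.

**Proposition 1.** *On the rays, $\operatorname{Re}w^2>w_*^2$ except at $\pm w_*$.*

As $|x|\to\infty$, we have $w^2\sim2\log|x|$ and $|e^{-nw^2/2}dw/dx|=|x|^{-n-1+o(1)}$. By (4), for $s=it$ with $t\ge0$ we may replace $\mathbb R$ by $\mathcal C$ in (2). The resulting integral is analytic in $\mathbb H$, and its derivatives of order less than $n$ are continuous on $\overline{\mathbb H}$. Identity (3) persists. Moreover, for $0<\alpha<\min(n,1)$,

$$J_{n,\kappa}(-\bar s)=\overline{J_{n,-\kappa}(s)},\qquad J_{n,\kappa}(s)=I_n(0)+O(|s|^\alpha)\quad(s\to0). \tag{6}$$

For real $s>0$, the left ray can be returned to the real axis, so only the right ray contributes to the imaginary part. On that ray $|\arg w|<\pi/4$. Craig's (1991) formula

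$$2\Phi(-\zeta)=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{\zeta^2}{2\sin^2u}\Big)du$$

extends analytically to this sector. Consequently,

$$\operatorname{Im}J_{n,-\kappa}(s)=\frac2\pi\int_0^{\pi/2}\operatorname{Im}I_{n+\kappa^2/\sin^2u}(s)\,du,\qquad s,\kappa>0. \tag{7}$$

### 3.2 The Symmetric Case

We first construct the measures that will represent both $I_n$ and $I_n'$.

**Proposition 2.** *For $b\in\mathbb R$ and $\beta>0$, there is a measure $\mu_{b,\beta}$ on $(0,\infty)$ such that*

$$\int v^{-z}\mu_{b,\beta}(dv)=(b+z)^{b+z-\beta},\qquad\operatorname{Re}z>-b.$$

*Let $L_{b,\beta}$ be its Laplace transform. Suppose that $b\ge0$, or that $b>-1$ and $\beta>1$. Then $\mu_{b,\beta}\in\mathcal G$, the ratio $r_{b,\beta}=L_{b,\beta+1}/L_{b,\beta}$ is Stieltjes, and*

$$(\partial_b+\partial_\beta)\log L_{b,\beta}=1-\beta r_{b,\beta}\quad\text{on }\mathbb C\setminus(-\infty,0]. \tag{8}$$

*Proof.* For $b>0$, let $G_k$ be the GGC with zero drift and Thorin measure $\beta\delta_b+1_{(b,k)}(u)du$. As $k\to\infty$,

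$$\mathbb E\Big(\frac{e^{G_k}}{ek}\Big)^{-z}=(ek)^z\Big(1+\frac zb\Big)^{-\beta}\exp\Big\{-\int_b^k\log\Big(1+\frac zu\Big)du\Big\}\longrightarrow\frac{(b+z)^{b+z-\beta}}{b^{b-\beta}}.$$

Thus $\mu_{b,\beta}$ exists and is a multiple of a weak limit of GGCs.

For general $b$, set $\mu_{b,\beta}=v^{1-b}\mu_{1,\beta}$. All the Laplace transforms are finite, because $e^{-\lambda v}\le Cv^{-z}$ for $z>0$. Letting $b\downarrow0$ gives $\mu_{0,\beta}\in\mathcal G$. If $\beta>1$, comparison of Mellin transforms shows that $\mu_{-1,\beta}$ is the additive convolution of $\mu_{0,\beta-1}$ with Lebesgue measure on $(0,\infty)$. It therefore lies in $\mathcal G$, and so does $\mu_{b,\beta}=v^{-b-1}\mu_{-1,\beta}$ for $b>-1$.

Comparison of Mellin transforms also gives $L_{b,\beta+1}(\lambda)=\int_1^\infty L_{b,\beta}(\lambda t)t^{-b-1}dt$. Put $\tilde L(\lambda)=\lambda^{-b-1}L_{b,\beta}(\lambda)$, and let $(a,T)$ represent the Stieltjes function $-\tilde L'/\tilde L$. Take a unit-rate gamma random measure $M$ with shape measure $T$, and set

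$$\Xi(\lambda)=a+\int\frac{M(du)}{u+\lambda}.$$

Almost surely, $\Xi$ is a nonzero Stieltjes function. For $y\ge0$, we have $\mathbb Ee^{-y\Xi(\lambda)}=\tilde L(\lambda+y)/\tilde L(\lambda)$. Hence

$$r_{b,\beta}(\lambda)=\int_1^\infty\frac{\tilde L(\lambda t)}{\tilde L(\lambda)}dt=\mathbb E\frac1{\lambda\Xi(\lambda)},$$

which is Stieltjes.

Finally, for $z_0>\max(0,-b)$,

$$L_{b,\beta}(\lambda)=\frac1{2\pi i}\int_{\operatorname{Re}z=z_0}\Gamma(z)\lambda^{-z}(b+z)^{b+z-\beta}dz.$$

By Stirling's formula, the integrand decays exponentially when $|\arg\lambda|<\pi$. The operator $\partial_b+\partial_\beta$ multiplies it by $1-\beta/(b+z)$, which gives (8). ∎

**Proposition 3.** *Let $G\sim\mathcal N(0,1)$ and $h>0$. Then $\tau_h(G)\overset d=\sqrt V\,G$, where $V$ is an independent GGC with zero drift and*

$$\mathbb EV^q=(1-2hq)^{-q-1/2},\qquad q<1/(2h).$$

*In particular, Tukey's $h$ distribution is ID, and even self-decomposable.*

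*Proof.* Put $b=1/(2h)$, and let $V/b$ have the law $\sqrt b\,\mu_{b,b+1/2}$. Then $V$ is a GGC with the stated moments. Since $\mathbb EV^{-z}$ grows faster than exponentially, $V$ is not bounded away from zero, so its drift vanishes.

A change of scale in the Gaussian integral gives $\mathbb E|\tau_h(G)|^{2q}=\mathbb EV^q\,\mathbb E|G|^{2q}$ for $q$ near zero. Together with symmetry, this proves the representation. Conditioning on $V$ then yields a measure $T_n\ge0$ on $(0,\infty)$ such that

$$I_n(s)=I_n(0)\exp\Big\{-\int\log(1-s^2/u^2)\,T_n(du)\Big\},\qquad s\in\mathbb H. \tag{9}$$

The corresponding Lévy density is $\nu_0(x)=|x|^{-1}\int e^{-u|x|}T_n(du)$, and $|x|\nu_0(x)$ decreases in $|x|$. ∎

### 3.3 Monotonicity in the Tail Index

By (9), $|I_n(s)|\ge I_n(i|s|)>0$ on $\overline{\mathbb H}$. We may therefore define

$$\theta_n=\operatorname{Im}\log I_n,\qquad K_n=I_n'/I_n,\qquad R=J_{n,\kappa}/I_n,$$

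with $\theta_n=0$ on the imaginary axis.

The measure $T_n$ has no atoms, since $I_n$ is locally bounded. It charges every neighborhood of zero, since $X$ has no exponential moments. Thus, for $s>0$, the function $\theta_n(s)=\pi T_n((0,s])$ is positive and nondecreasing, and

$$\nu_0(x)=\frac1\pi\int_0^\infty e^{-s|x|}\theta_n(s)\,ds. \tag{10}$$

The next result compares the terms of (3).

**Proposition 4.**

*(a) For $s$ in the closed first quadrant, $\theta_n(s)$ is nonincreasing in $n>0$.*

*(b) On $\mathbb H$, we have $\operatorname{Im}K_n>0$, and $\operatorname{Im}(I_m'/I_n)>0$ whenever $n+1\le m\le n+2$.*

*(c) For $n\ge3$ and $s\in\mathbb H$, both $|\partial_n\log I_n(s)|$ and $n|K_n(s)/s|$ are at most $C/\sin(\arg s)$.*

*Proof.* With $\lambda=-s^2/4$, Proposition 3 gives

$$I_n(s)=\sqrt\pi\,L_{n/2,(n+1)/2}(\lambda),\qquad I_n'(s)=\frac{\sqrt\pi\,s}2L_{n/2-1,(n+1)/2}(\lambda).$$

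Part (a) follows from (5), (8) and continuity. The function $K_n(s)/s$ is Stieltjes in $\lambda$, so $\operatorname{Im}K_n>0$. For $n>2$, its value at zero is $\sqrt n(n-2)^{-3/2}$. Also $r_{n/2,(n+1)/2}(0+)=2/n$. Hence (5) and (8) give (c).

Now let $s$ lie in the open first quadrant, and put $\tilde\theta_m=\operatorname{Im}\log I_m'=\theta_m+\arg K_m$. For $m>1$, Proposition 2 applies to the representation of $I_m'$. Thus $\tilde\theta_m$ is also nonincreasing in $m$. Furthermore,

$$I'_{n+2}/I_n=(s/2)\,r_{n/2,(n+1)/2}(\lambda),$$

so $\tilde\theta_{n+2}>\theta_n$ by (5). For $n+1\le m\le n+2$, it follows that

$$0<\tilde\theta_{n+2}-\theta_n\le\tilde\theta_m-\theta_n\le\tilde\theta_m-\theta_m<\pi.$$

This proves (b) in the first quadrant. The second quadrant follows by reflection, and on the imaginary axis the argument is $\pi/2$. ∎

Part (a) and (7) control the lighter tail:

$$\operatorname{Im}J_{n,-\kappa}(s)\ge0\quad\text{whenever } s,\kappa>0\text{ and }\theta_n(s)\le\pi. \tag{11}$$

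## 4 Infinite Divisibility of the Univariate $\mathcal{SNTH}$ Distribution

### 4.1 A Condition for All Tail Indices

**Proposition 5.** *If $h\ge\eta^2/(1+\eta^2)$, then $\mathcal{SNTH}_1(0,1,1,\eta,h)$ is ID. In particular, it is ID for every $\eta$ when $h\ge1$.*

*Proof.* By Proposition 3 and reflection, we may assume $0<\kappa\le1$. Equation (3) and Proposition 4(b) show that $R$ maps $\mathbb H$ into $\mathbb H$. Its boundary values are therefore nonzero almost everywhere, with argument $\chi(s)\in[0,\pi]$.

By (6), $R(0)=1$ and $\chi(s)=O(|s|^\alpha)$ at zero. The Poisson representation of the bounded harmonic function $\arg R$ then gives

$$\log R(z)=\frac1\pi\int_{\mathbb R}k_z(s)\chi(s)\,ds,\qquad k_z(s)=\frac1{s-z}-\frac1s.$$

For real $t$,

$$k_{it}(s)=\begin{cases}\displaystyle\int_0^\infty(e^{itx}-1)e^{-sx}dx,&\operatorname{Re}s>0,\\[2mm]\displaystyle-\int_{-\infty}^0(e^{itx}-1)e^{-sx}dx,&\operatorname{Re}s<0.\end{cases} \tag{12}$$

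Together with (10), this puts the characteristic function of $X$ in Lévy–Khintchine form, with the possibly signed density

$$\nu(\pm x)=\frac1\pi\int_0^\infty e^{-sx}\{\theta_n(s)\pm\chi(\pm s)\}\,ds,\qquad x>0.$$

It remains to show that $\theta_n(s)-\chi(-s)\ge0$ almost everywhere. This is clear when $\theta_n(s)\ge\pi$. Otherwise the difference lies in $(-\pi,\pi)$, and by (6) it is an argument of $J_{n,-\kappa}(s)$. It is then nonnegative by (11). ∎

### 4.2 The Critical Constant

When $s=n\sigma$, the exponent in (2) is $nF_\sigma(w)$, where $F_\sigma(w)=\sigma\tau(w)-w^2/2$. We have $F_\sigma'=\tau'\cdot(\sigma-S)$, with

$$S(w)=\frac{we^{-w^2/2}}{1+w^2},\qquad S'(w)=\frac{(1-2w^2-w^4)e^{-w^2/2}}{(1+w^2)^2}.$$

On the real line, $S$ attains its maximum $\sigma_*\approx0.36996$ at $w_*$. For $w=re^{i\vartheta}$ with $0<r\le1$ and $0<\vartheta<\pi/2$,

$$\arg S=\vartheta-\tfrac12r^2\sin2\vartheta-\arg(1+w^2),\qquad |S|=\frac{e^{-(r^2/2)\cos2\vartheta}}{(r^{-2}+r^2+2\cos2\vartheta)^{1/2}}. \tag{13}$$

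As $r$ increases, $\arg S$ decreases strictly from $\vartheta$ to $-\frac12\sin2\vartheta$. By this and reflection, the set

$$D=\{w\in\mathbb H:\ |w|<1,\ S(w)\in\mathbb H\}$$

meets each half-line from the origin in an initial segment, and is connected. The map $S:D\to\mathbb H$ is proper and has no critical points. It is therefore a covering of $\mathbb H$, and hence a conformal bijection. Denote its inverse by $\sigma\mapsto w_\sigma$.

Local inversion extends $w_\sigma$ continuously to a real neighborhood of $[-\sigma_*,\sigma_*]$. It is real on this segment, and $w_\sigma-w_*\sim iC\sqrt{\sigma-\sigma_*}$ near $\sigma_*$. Also $w_\sigma\to i$ as $\sigma\to\infty$.

Suppose now that $\pi/4<\vartheta<\pi/2$. By (13), $\operatorname{Re}S(re^{i\vartheta})$ increases strictly in $r$ within $D$. At $r^2=1/2$, we have $\arg S>\pi/4-1/4-\pi/6>0$ and $|S|\ge\sqrt{2/5}>\sigma_*$. Since $\arg S$ falls to zero at the boundary of $D$, there is a unique $r=\rho(\vartheta)$ with $re^{i\vartheta}\in D$ and $\operatorname{Re}S(re^{i\vartheta})=\sigma_*$.

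**Definition 1 (Critical constant).** Let

$$\kappa_*=\min\Big\{\frac{|\zeta|}{\rho(\arg\zeta)}:\ \zeta\in\mathbb H,\ \Phi(\zeta)=0\Big\}.$$

The minimum exists because $\rho<1$. Numerically, from the zeros tabulated by Fettis et al. (1973), it is attained at the zero nearest the origin, $\zeta\approx1.91599+2.81636i$. There $\rho\approx0.4392$, so $\kappa_*^2\approx60.15$. The proofs use only the following consequences of the definition and (4):

- If $|\kappa|<\kappa_*$, then $\Phi(\kappa w_\sigma)$ has no zero in $\{\sigma\in\overline{\mathbb H}:|\operatorname{Re}\sigma|\le\sigma_*\}\cup\{\infty\}$.
- If $\kappa>\kappa_*$, then it has a zero in $\mathbb H$ with $0<\operatorname{Re}\sigma<\sigma_*$.

Put $\Pi_\delta=\{\sigma\in\overline{\mathbb H}:|\operatorname{Re}\sigma|\le\sigma_*+\delta+\delta\operatorname{Im}\sigma\}$. The following limits are proved in Section S2.

**Proposition 6.** *There is $\delta>0$ such that the following hold as $n\to\infty$.*

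*(a) $K_n(n\sigma)/\sigma\to\tau(w_\sigma)/\sigma$ uniformly on compact subsets of $\Pi_\delta$, with both sides extended continuously to $\sigma=0$.*

*(b) If $\kappa\to\kappa_0\in\mathbb R$, then $R(n\sigma)\to2\Phi(\kappa_0w_\sigma)$ uniformly on $\Pi_\delta$.*

*(c) If $\kappa\to\infty$ and $\kappa^2/n\to0$, then $R(n\zeta/\kappa)\to2\Phi(\zeta)$ uniformly on compact subsets of $\overline{\mathbb H}$.*

### 4.3 The Sharp Threshold

A zero of $R$ adds an oscillating term to the Lévy density. Our main result shows that, for large $n$, this term destroys positivity once the zero crosses the line $\operatorname{Re}s=n\sigma_*$.

**Proposition 7.** *For every $\varepsilon>0$ there is $n_0$ such that, whenever $n\ge n_0$ in (1), the distribution $\mathcal{SNTH}_1(0,1,1,\eta,h)$ is*

*(a) ID if $|\kappa|\le\kappa_*-\varepsilon$;*

*(b) not ID if $|\kappa|\ge\kappa_*+\varepsilon$.*

*Proof of (a).* By compactness, it suffices to consider a sequence with $n\to\infty$ and $\kappa\to\kappa_0$, where $|\kappa_0|<\kappa_*$.

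Write $\sigma_1=\sigma_*+\delta$. Reduce $\delta$ so that $\Phi(\kappa_0w_\sigma)$ has no zero in $\Pi_\delta\cup\{\infty\}$, and so that both it and $\tau(w_\sigma)/\sigma$ have positive real part on $[-\sigma_1,\sigma_1]$. By Proposition 6, for large $n$ the branch $\ell=\log R$ with $\ell(0)=0$ exists on $n\Pi_\delta$ and is bounded uniformly in $n$. Moreover,

$$|\operatorname{Im}\ell(\pm s)|<\pi/2,\qquad \operatorname{Re}K_m(s)\ge0\qquad(0\le s\le n\sigma_1,\ m\ge n). \tag{14}$$

Let $\Gamma_+$ and $\Gamma_-$ be the right and left halves of the boundary of $n\Pi_\delta$, oriented away from zero. For $t>0$, Cauchy's formula shows that

$$\frac1{2\pi i}\Big(\int_{\Gamma_+}-\int_{\Gamma_-}\Big)k_z(s)\ell(s)\,ds$$

equals $\ell(it)$ at $z=it$ and vanishes at $z=-it$. Adding the conjugate of the second identity to the first and using (12), we obtain

$$\ell(it)=\int_{\mathbb R}(e^{itx}-1)\nu_1(x)\,dx,\qquad \nu_1(x)=\frac1\pi\operatorname{Im}\int_{\Gamma_{\operatorname{sgn}x}}e^{-sx}\ell(s)\,ds.$$

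Fubini's theorem applies because $\ell(s)=O(\min(|s|,1))$ for fixed $n$. We must show that $\nu_0+\nu_1\ge0$. By (6), it is enough to treat $x>0$ for both signs of $\kappa$.

First, we claim that $\theta_n(s)+\operatorname{Im}\ell(s)\ge0$ for $0<s\le n\sigma_1$. If $\theta_n(s)\ge\pi/2$, this follows from (14). Otherwise the sum is an argument of $J_{n,\kappa}(s)$ in $(-\pi/2,\pi)$, so it suffices to check that $\operatorname{Im}J_{n,\kappa}(s)\ge0$. For $\kappa<0$, this is (11). For $\kappa\ge0$, note that $I_m(s)$ and $K_m(s)$ lie in the closed first quadrant for all $m\ge n$, by Proposition 4 and (14). Hence $\operatorname{Im}I_m'(s)\ge0$, and (3) proves the claim.

The slanted part of $\Gamma_+$ contributes at most $Ce^{-n\sigma_1x}/x$ in modulus, with $C$ independent of $n$ and $x$. Since $\theta_n$ is nondecreasing, the claim and (10) give

$$\pi\{\nu_0(x)+\nu_1(x)\}\ge\{\theta_n(n\sigma_1)-C\}\frac{e^{-n\sigma_1x}}x.$$

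Finally, Proposition 6(a) gives

$$\frac{\theta_n(n\sigma_1)}n=\int_0^{\sigma_1}\operatorname{Im}K_n(n\sigma)\,d\sigma\longrightarrow\int_{\sigma_*}^{\sigma_1}\operatorname{Im}\tau(w_\sigma)\,d\sigma>0.$$

Thus the Lévy density is positive for large $n$. ∎

*Proof of (b).* Suppose otherwise. After reflection and passage to a subsequence, there are ID members with $n\to\infty$, $\kappa\to\kappa_0\in(\kappa_*,\infty]$ and $\eta\to\eta_0\in[0,\infty]$.

If $\eta_0>0$, then $\sqrt nX$ converges to a non-normal skew-normal or half-normal law. This is impossible, because weak limits of ID laws are ID. Hence $\kappa^2/n=\eta^2\to0$.

By Proposition 6, $R(n\zeta/\kappa)$ converges uniformly on compact subsets of $\{\zeta\in\overline{\mathbb H}:0\le\operatorname{Re}\zeta<\kappa_0\sigma_*\}$. The limit $R_0$ is $2\Phi(\kappa_0w_{\zeta/\kappa_0})$, or $2\Phi(\zeta)$ if $\kappa_0=\infty$. In this region, $R_0$ has an interior zero $\zeta_0$ and no zero on the axes.

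Choose $a\in(\operatorname{Re}\zeta_0,\kappa_0\sigma_*)$ so that no zero has real part $a$. Put $q(\zeta)=-\zeta+d\zeta^2$ and $q_0=\operatorname{Re}q(\zeta_0)$, where $0<d<1/(4a)$ is so small that $q(a)<q_0$. Then choose $b>\operatorname{Im}\zeta_0$ so that $-db^2<q_0$ and no zero has imaginary part $b$. On the right and top sides of the rectangle $[0,a]+i[0,b]$, we have $\operatorname{Re}q\le q_0-c$.

By Rouché's theorem, for large $n$ the rectangle contains a fixed number of zeros $\zeta_1,\dots,\zeta_k$ of $R(n\zeta/\kappa)$, counted with multiplicity. One of them tends to $\zeta_0$. Dirichlet's simultaneous approximation theorem provides $y\in[\sqrt n,C\sqrt n]$ for which all the numbers $e^{iy\operatorname{Im}q(\zeta_j)}$ are so close to $1$ that

$$\operatorname{Re}\sum_j(1-2d\zeta_j)e^{yq(\zeta_j)}\ge\frac14\sum_je^{y\operatorname{Re}q(\zeta_j)}\ge e^{y\{q_0-o(1)\}}. \tag{15}$$

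Put $\psi=e^{yq}$ and $\Lambda(\zeta)=\log\{J_{n,\kappa}(n\zeta/\kappa)/I_n(0)\}$. Since $X$ is ID with finite variance, $\Lambda''(it)$ is the Fourier transform of a positive measure of mass $\operatorname{Var}(nX/\kappa)=O(n)$. The function $\psi(it)=e^{-iyt-ydt^2}$ has a positive Fourier transform. Therefore

$$\operatorname{Im}\int_0^{i\infty}\Lambda''\psi\,d\zeta=\frac12\int_{\mathbb R}\Lambda''(it)\psi(it)\,dt\ge0.$$

The integral beyond $ib$ is $O(ne^{y(q_0-c)})$. Replace $[0,ib]$ by the path $\Gamma$ along the other three sides of the rectangle. Each $\zeta_j$ contributes the residue $-\psi'(\zeta_j)=y(1-2d\zeta_j)\psi(\zeta_j)$. By (15),

$$\operatorname{Im}\int_\Gamma\Lambda''\psi\,d\zeta\ge e^{y\{q_0-o(1)\}}. \tag{16}$$

To bound the same quantity from above, continue $\Lambda$ along $\Gamma$ and integrate by parts:

$$\int_\Gamma\Lambda''\psi\,d\zeta=\big[\Lambda'\psi-\Lambda\psi'\big]_0^{ib}+\int_\Gamma\Lambda\psi''\,d\zeta.$$

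By Proposition 6, $\Lambda=O(n)$ on $\Gamma$. The boundary term at zero is real. Also $\Lambda'(ib)=O(n)$, by the bound on $\Lambda''(it)$. Hence the term at $ib$ and the right and top sides contribute $O(n^2e^{y(q_0-c)})$.

On the bottom side, $\psi''$ is real and $O(n)$, and $\sigma=\zeta/\kappa$ stays in a fixed compact subset of $[0,\sigma_*)$. By Proposition 1 and (4), the rays of $\mathcal C$ contribute $O(e^{nF_\sigma(w_*)})$ to $J_{n,\kappa}(n\sigma)$. The real segment contributes a positive number of size at least $ce^{n\{F_\sigma(w_*)+c\}}$, because $F_\sigma'\le-c$ and $2\Phi(\kappa w)\ge1$ just to the left of $w_*$. Thus $\operatorname{Im}\Lambda=O(e^{-cn})$ on this side. Altogether,

$$\operatorname{Im}\int_\Gamma\Lambda''\psi\,d\zeta=O\big(n^2e^{y(q_0-c)}+ne^{-cn}\big).$$

Since $y$ is of order $\sqrt n$, this contradicts (16). ∎

Propositions 5 and 7 together determine the tail-thickness needed for small skewness. Given $\varepsilon>0$, for all sufficiently small $\eta\ne0$ the distribution is ID for every $h\ge(1+\varepsilon)\eta^2/\kappa_*^2$, and for no $h\le(1-\varepsilon)\eta^2/\kappa_*^2$. Indeed, Proposition 5 covers $h\ge\eta^2$, while $n\to\infty$ uniformly over $0<h<\eta^2$.

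## 5 Infinite Divisibility of the Multivariate $\mathcal{SNTH}$ Distribution

The multivariate Student's $t$ distribution is ID for every scale matrix. In the $\mathcal{SNTH}$ family, by contrast, the property rules out any dependence involving a heavy tail.

**Proposition 8.** *The vector $\boldsymbol Y\sim\mathcal{SNTH}_p(\boldsymbol\xi,\boldsymbol\omega,\bar{\boldsymbol\Psi},\boldsymbol\eta,\boldsymbol h)$ is ID if and only if every component is ID and*

$$\bar\Psi_{ij}=\eta_i\eta_j=0\quad\text{whenever }i\ne j\text{ and }h_i>0.$$

*Proof.* Under these conditions, at most one $\eta_i$ is nonzero, and the components with $h_i=0$ form a Gaussian vector. This vector and the remaining components are mutually independent and ID. This proves sufficiency.

For necessity, marginalization allows us to assume $p=2$ and $h_1>0$. The density of $\boldsymbol Z$ is $f(\boldsymbol z)=2\phi_2(\boldsymbol z;\boldsymbol 0,\boldsymbol\Omega)\Phi(\boldsymbol\gamma^\top\boldsymbol z)$, where

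$$\boldsymbol\Omega=\bar{\boldsymbol\Psi}+\boldsymbol\eta\boldsymbol\eta^\top,\qquad \boldsymbol\gamma=\frac{\bar{\boldsymbol\Psi}^{-1}\boldsymbol\eta}{(1+\boldsymbol\eta^\top\bar{\boldsymbol\Psi}^{-1}\boldsymbol\eta)^{1/2}},\qquad\boldsymbol\Omega^{-1}+\boldsymbol\gamma\boldsymbol\gamma^\top=\bar{\boldsymbol\Psi}^{-1}.$$

As $t\to\infty$, locally uniformly in $\boldsymbol z$,

$$-t^{-2}\log f(t\boldsymbol z)\to Q(\boldsymbol z)=\tfrac12\boldsymbol z^\top\boldsymbol\Omega^{-1}\boldsymbol z+\tfrac12\min(0,\boldsymbol\gamma^\top\boldsymbol z)^2.$$

We claim that infinite divisibility implies

$$Q(a,b)\le Q(a,0)+Q(0,b),\qquad a,b\ne0. \tag{17}$$

Suppose first that $h_2=0$. Then $Y_2$ is normal, so the Lévy measure of $\boldsymbol Y$ lies on the first axis. The component $Y_1$ has no Gaussian part, because $|J_{n,\kappa}(it)|\ge I_n(it)=e^{-o(t^2)}$ by (3) and (9). The two components are therefore independent, and (17) holds with equality.

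Now let $h_2>0$. Write $\boldsymbol Y\overset d=\boldsymbol A+\boldsymbol B$ with independent terms, where $\boldsymbol B$ is the compound Poisson sum of the jumps of norm greater than $1$. Then $\boldsymbol A$ has exponential moments. Let $\boldsymbol B'$ be an independent copy of $\boldsymbol B$. Doubling the intensity of the Poisson count $N$ has likelihood ratio $2^Ne^{-\mathbb EN}$, which has moments of all orders. By Hölder's inequality, for $0<\varepsilon<1$ and all Borel sets $E$,

$$\mathbb P(\boldsymbol B+\boldsymbol B'\in E)\le C_\varepsilon\,\mathbb P(\boldsymbol B\in E)^{1-\varepsilon}. \tag{18}$$

Fix $0<d<\min(|a|,|b|)/5$, and put $E_j(\boldsymbol z)=\boldsymbol\tau_{\boldsymbol h}\{t(\boldsymbol z+[-jd,jd]^2)\}$. For large $t$,

$$E_2(a,0)+E_2(0,b)\subset E_3(a,b).$$

The distance from $E_j(\boldsymbol z)$ to the complement of $E_{j+1}(\boldsymbol z)$ is at least $e^{ct^2}$, and $\mathbb P(|\boldsymbol A|\ge e^{ct^2})$ decays faster than every $e^{-Ct^2}$. Using (18), we obtain

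$$\begin{aligned}\mathbb P\{\boldsymbol Y\in E_1(a,0)\}\,\mathbb P\{\boldsymbol Y\in E_1(0,b)\}&\le2\,\mathbb P\{\boldsymbol B\in E_2(a,0)\}\,\mathbb P\{\boldsymbol B'\in E_2(0,b)\}\\&\le C\,\mathbb P\{\boldsymbol B\in E_3(a,b)\}^{1-\varepsilon}\\&\le C\,\mathbb P\{\boldsymbol Y\in E_4(a,b)\}^{1-\varepsilon}.\end{aligned}$$

Take logarithms and divide by $t^2$. Letting $t\to\infty$, and then $d,\varepsilon\to0$, proves (17).

The function $Q$ is continuously differentiable, and $Q(0,b)=O(b^2)$. Letting $b\to0$ from both sides in (17) gives $\partial_2Q(\pm1,0)=0$. The gradient of $Q$ is $\boldsymbol\Omega^{-1}\boldsymbol z$ where $\boldsymbol\gamma^\top\boldsymbol z\ge0$, and $\bar{\boldsymbol\Psi}^{-1}\boldsymbol z$ where $\boldsymbol\gamma^\top\boldsymbol z\le0$. Hence both $\boldsymbol\Omega$ and $\bar{\boldsymbol\Psi}$ are diagonal, which means $\bar\Psi_{12}=\eta_1\eta_2=0$. ∎

## 6 Discussion

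The Tukey-$h$ transformation restores the infinite divisibility of a skew-normal variable once $h\ge\eta^2/(1+\eta^2)$. For small skewness, the amount actually needed is asymptotic to $\eta^2/\kappa_*^2$, about sixty times less. In these ranges there is a Lévy process whose unit-time increments are exactly $\mathcal{SNTH}$.

Dependence is the more restrictive feature. By Proposition 8, neither of the trivariate $\mathcal{SNTH}$ models that Mondal and Genton (2023) fitted to wine and wind speed data is ID.

We have not determined the exact univariate boundary for moderate $n$ and $\kappa^2>1$, and our $n_0$ is not explicit. Four of the six marginals in their maximum likelihood fits have $\kappa^2$ between $1.05$ and $5.8$, and so remain undecided. It is open whether $|\kappa|<\kappa_*$ is sufficient for every $n$.

## Supplementary Material

### S1 Proof of Proposition 1

By reflection, it suffices to consider $x=x_*+iy$ with $y>0$. Write $w^2=W_0(x^2)=a+it$. The range of $W_0$ gives $0<t<\pi$ and $a>-t\cot t$ (Corless et al., 1996). Since $x^2=w^2e^{w^2}$,

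$$2x_*^2=|x^2|+\operatorname{Re}x^2=e^aH(a,t),\qquad H(a,t)=\sqrt{a^2+t^2}+a\cos t-t\sin t.$$

The function $H$ is strictly convex in $a$, and both $H$ and $\partial_aH$ vanish at $a=-t\cot t$. Hence $e^aH(a,t)$ is increasing for $a>-t\cot t$.

Put $d=w_*^2$, so that $1/(2d)=1+d/2$, and suppose that $a\le d$. Then $-t\cot t<d$, which forces $t<2$. The Taylor bounds $\cos t\le1-t^2/2+t^4/24$ and $\sin t\ge t-t^3/6$ give

$$H(d,t)-2d\le t^4\Big\{\frac{d+4}{24}-\frac1{2d(\sqrt{d^2+t^2}+d)^2}\Big\}<t^4(0.185-0.199)<0.$$

It follows that $2x_*^2\le e^dH(d,t)<2de^d=2x_*^2$, a contradiction. ∎

### S2 Proof of Proposition 6

Write $\langle g\rangle=\int_{\mathcal C}ge^{nF_\sigma}dw\big/\int_{\mathcal C}e^{nF_\sigma}dw$. Then, using integration by parts for the second identity,

$$R(n\sigma)=\langle2\Phi(\kappa w)\rangle,\qquad \frac{K_n(n\sigma)}\sigma=\frac n{n-1}\big\langle(1+w^2)e^{w^2}\big\rangle.$$

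Note that $(1+w^2)e^{w^2}=\tau(w)/S(w)$. For (a) and (b), we must therefore show that $\langle g\rangle-g(w_\sigma)\to0$ for these functions $g$. They are entire and satisfy $|g(w)|\le Ce^{C|w|^2}$ uniformly in $n$. On the range of $W_0$ we have $|w|^2\le\operatorname{Re}w^2+C$, so on unbounded paths this growth is absorbed by reducing $n$ by a constant.

*Near a point $\sigma_0\in(-\sigma_*,\sigma_*)$.* By Proposition 1 and the sign of $F_{\sigma_0}'$, the function $\operatorname{Re}F_{\sigma_0}$ has its unique maximum on $\mathcal C$ at $w_{\sigma_0}$. For $\sigma\in\overline{\mathbb H}$,

$$\operatorname{Re}F_\sigma\le\operatorname{Re}F_{\sigma_0}+x_*|\sigma-\sigma_0|\quad\text{on }\mathcal C.$$

Thus the part of $\mathcal C$ outside a small disc about $w_{\sigma_0}$ is exponentially negligible, uniformly for $\sigma$ near $\sigma_0$. Inside the disc, move the path through the simple saddle $w_\sigma$. Laplace's method gives, uniformly,

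$$\int_{\mathcal C}ge^{nF_\sigma}dw=e^{nF_\sigma(w_\sigma)}\Big\{\frac{2\pi}{-nF_\sigma''(w_\sigma)}\Big\}^{1/2}\{g(w_\sigma)+O(n^{-1})\}.$$

Dividing by the case $g=1$ gives the required limit.

*Near $\pm\sigma_*$.* By reflection, consider $\sigma_*$. The same localization holds, but now $F_{\sigma_*}''(w_*)=0$ and $F_{\sigma_*}'''(w_*)>0$. By Chester et al. (1957), there is a local analytic change of variable such that

$$F_\sigma(w)=A(\sigma)+B(\sigma)u+u^3/3.$$

It is real and increasing for real arguments, with $B(\sigma_*)=0$ and $B'(\sigma_*)>0$.

The path enters in the valley around $\arg u=\pi$. At $\sigma=\sigma_*$, it leaves $u=0$ tangent to the positive imaginary axis, with $\operatorname{Re}u^3<0$ by Proposition 1. It therefore exits in the valley around $\arg u=\pi/3$.

Put $G=g\,dw/du$, and let $a_0+a_1u$ interpolate $G$ at $\pm i\sqrt B$. With $v=e^{-i\pi/3}n^{2/3}B$, the uniform expansion of Chester et al. (1957) reads

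$$\int_{\mathcal C}ge^{nF_\sigma}dw=\frac{C_0e^{nA}}{n^{1/3}}\Big[\{a_0+O(n^{-1})\}\operatorname{Ai}(v)+\{a_1+O(n^{-1})\}\frac{e^{-i\pi/3}}{n^{1/3}}\operatorname{Ai}'(v)\Big],$$

where $C_0\ne0$ is an absolute constant. For $\operatorname{Im}\sigma\ge0$, we have $-\pi/3\le\arg v\le2\pi/3$. In this sector $\operatorname{Ai}$ has no zeros, and $\operatorname{Ai}'(v)/\operatorname{Ai}(v)=-\sqrt v+O(1)$. The bracket therefore equals

$$\operatorname{Ai}(v)\{G(i\sqrt B)+O(n^{-1/3})\}.$$

The point $u=i\sqrt B$ corresponds to $w_\sigma$. Dividing by the case $g=1$ again gives uniform convergence.

Choose $\delta$ so small that these neighborhoods cover the base of $\Pi_\delta$.

*Near infinity in $\Pi_\delta$.* Move the image of $\mathcal C$ onto the two banks of the upper slit. In the $w$-plane this gives a smooth path through $i$, on which $\tau(w)\in i[e^{-1/2},\infty)$ and $\operatorname{Re}w^2\ge-1$. For large $|\sigma|$ in $\Pi_\delta$, $\sin(\arg\sigma)$ is bounded below. The real part of $e^{i\arg\sigma}\tau$ then has a unique, uniformly nondegenerate maximum on this path at $w=i$.

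Near $i$, we have $F_\sigma/|\sigma|=e^{i\arg\sigma}\tau+O(|\sigma|^{-1})$, and the nearby saddle is $w_\sigma$. The simple-saddle argument therefore applies with large parameter $n|\sigma|$. It gives uniform convergence for all $|\sigma|$ above a fixed constant.

*The rest of $\Pi_\delta$.* What remains lies in a compact subset of $\mathbb H$. By (3) and Proposition 4(c), the functions $R(n\sigma)$ and $K_n(n\sigma)/\sigma$ are locally bounded in $\mathbb H$, uniformly in $n$. They converge on an open subset, so Vitali's theorem completes (a) and (b).

*Part (c).* Here $\sigma=\zeta/\kappa\to0$ and $\kappa w_\sigma\to\zeta$, uniformly for bounded $\zeta$. On $\mathcal C$ we have $|\Phi(\kappa w)|\le3/2$, so the localization at zero still holds.

Inside the disc, use the horizontal segment through $w_\sigma$, joined vertically to the real axis at its ends. On this path $\operatorname{Im}(\kappa w)$ is bounded, and hence so is $\Phi(\kappa w)$. Substituting $w=w_\sigma+t/\sqrt n$ gives $\kappa w\to\zeta$ for each fixed $t$, because $\kappa/\sqrt n\to0$. Dominated convergence now yields $\langle2\Phi(\kappa w)\rangle\to2\Phi(\zeta)$, uniformly for bounded $\zeta\in\overline{\mathbb H}$. ∎
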